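# The Swendsen-Wang Process on Graphs of Bounded Pathwidth at All Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the Swendsen-Wang process for the ferromagnetic $Q$-state Potts model on an $n$ vertex graph of pathwidth $k$ has relaxation time $O(1)$ and mixing time $O(\log^2 n)$, with constants depending only on $Q$ and $k$. For $Q\ge 89$ we prove a converse: the relaxation time is bounded on a class of graphs, uniformly in the edge couplings, if and only if the 2-connected subgraphs of its members have bounded pathwidth.

## 1 Introduction

We ask on which graphs the Swendsen-Wang process is entirely free of slowing down, in the sense that its spectral gap stays bounded away from zero however the ferromagnetic couplings are chosen.

Trees have this property, because their bonds evolve independently; see for example [16]. The next graphs to try are narrow grids. Cooper, Dyer, Frieze and Rue [8] proved that the process mixes in polynomial time on the $a\times n$ grid, with an exponent that depends on $a$, on $Q$ and on an upper bound for the inverse temperature $\beta$. Ullrich [19], using canonical paths of Ge and Štefankovič [11], obtained a bound free of $\beta$. For a graph with $m$ edges, pathwidth $k$ and equal couplings, it gives a spectral gap of at least $1/(4m^2Q^{k+2})$.

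Our first result removes the dependence on the size of the graph.

**Theorem 1** *Let $Q\ge2$ and $k\ge1$ be integers. On every graph of pathwidth at most $k$, with arbitrary positive couplings, the Swendsen-Wang process has spectral gap at least $Q^{-500k^2}$.*

The terms used here are defined in Sections 2 and 3. No bound on the degrees is assumed, and the couplings may vary from edge to edge over any range.

The standard passage from spectral gap to mixing time costs a factor which is at least linear in $n$ and grows with the couplings. Our second result avoids this.

**Theorem 2** *There is an absolute constant $C$ such that, under the hypotheses of Theorem 1, the mixing time on a graph with $n\ge2$ vertices is at most $Q^{Ck^2}(\log n)^2$.*

Blanca et al [3], [4] obtain bounded relaxation time and $O(\log n)$ mixing time on lattices from strong spatial mixing. That condition holds on a narrow grid at each fixed temperature, and there $\log n$ is better than our $\log^2n$. However, the constants in this approach depend on the temperature, and the correlation length of a narrow grid diverges as $\beta\to\infty$.

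Bordewich and Kang [6] prove polynomial bounds for single-bond dynamics under the weaker assumption of bounded treewidth. Our third result shows that for large $Q$ the right parameter for a uniform gap is pathwidth.

**Theorem 3** *Fix an integer $Q\ge89$ and a class $\mathcal G$ of graphs. The following are equivalent.*

*(a) The spectral gap of the Swendsen-Wang process is bounded away from zero over all $G\in\mathcal G$ and all positive couplings.*

*(b) The 2-connected subgraphs of the members of $\mathcal G$ have bounded pathwidth.*

*The implication from (b) to (a) holds for every $Q\ge2$.*

For $Q\ge 89$ the proof exhibits graphs of treewidth 2 whose gap is polynomially small in $n$ and exponentially small in the pathwidth.

Theorem 1 also gives the optimal order for the Wolff process [20], which was analysed on narrow grids in [8], and for the single-bond process.

**Corollary 4** *Under the hypotheses of Theorem 1, on a graph with $n$ vertices and $m\ge1$ edges, the Wolff process has spectral gap at least $Q^{-500k^2}/n$ and the single-bond heat-bath process has spectral gap at least $Q^{-500k^2}/m$.*

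We do not know whether $\log^2 n$ can be replaced by $\log n$, or $k^2$ by $k$, and we do not settle whether (a) implies (b) when $Q<89$. For $Q=2$, Guo and Jerrum [13] have shown polynomial mixing on all graphs.

## 2 Models

Let $G=(V,E)$ have $n$ vertices and $m\geq 1$ edges. Each edge $e$ has a *coupling* $\beta_e\in(0,\infty)$, and $p_e=1-e^{-\beta_e}$. The Potts measure on colourings $\sigma\in\{0,\dots,Q-1\}^V$ is
$$\mu(\sigma)\propto\exp\Big(-\sum_{uv\in E:\ \sigma_u\ne\sigma_v}\beta_{uv}\Big).$$
It is a marginal of the *joint model* of Edwards and Sokal [10],
$$\pi(\sigma,A)\propto\prod_{uv\in A}p_{uv}1_{\sigma_u=\sigma_v}\prod_{e\in E\setminus A}(1-p_e),\qquad A\subseteq E .$$
The other marginal $\phi$ is the random cluster measure. The edges of $A$ are *bonds*, and the components of $(V,A)$ are *clusters*.

**Swendsen-Wang process [18].**

(SW1) Given $\sigma$, form $A$ by including each monochromatic edge $e$ independently with probability $p_e$.

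(SW2) Given $A$, assign independent uniform colours to the clusters.

These steps sample from $\pi(A\mid\sigma)$ and $\pi(\sigma\mid A)$. The *Wolff process* performs (SW1) and then gives a uniform colour to the cluster of one uniformly chosen vertex. The *single-bond heat-bath process* resamples one uniformly chosen edge from $\phi$, given all the others.

A graph has *pathwidth* at most $k$ if there is a sequence of vertex sets, called bags, each of size at most $k+1$, such that every edge lies in a bag and the bags containing any given vertex are consecutive. The $a\times n$ grid has pathwidth at most $a$.

## 3 Spectral Gap and Mixing Time

The *spectral gap* of a reversible chain is one minus its second largest eigenvalue, and the *relaxation time* is the reciprocal of the gap. The *mixing time* is the least $t$ such that, from every initial state, the law at time $t$ is within variation distance $e^{-1}$ of the stationary law.

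### 3.1 Variance

For random variables $X,Y$ with finitely many values, let $\lambda(X,Y)$ be the largest $\lambda\in[0,1]$ such that
$$\mathbf E\,\mathrm{Var}(f(X)\mid Y)\ge\lambda\,\mathrm{Var}f(X)\qquad\text{for all } f .$$
This is the spectral gap of the chain which draws $Y$ given $X$ and then a new $X$ given $Y$. Its transition operator has the form $R^*R$, where $R$ is conditional expectation. Hence its eigenvalues are nonnegative, and $\lambda(X,Y)=\lambda(Y,X)$.

We write $\lambda(X,Y\mid Z)$ for the same quantity computed conditionally on an event $Z$. If $(\sigma,A)$ has law $\psi$, we put $\lambda(\psi)=\lambda(A,\sigma)$. Thus $\lambda(\pi)$ is the gap of the Swendsen-Wang process. This view of the process is taken from [3], [19]. The following elementary facts take the place of the product and decomposition theorems in [8].

**Lemma 5**

*(i) If the pairs $(X_i,Y_i)$ are independent, then $\lambda((X_i)_i,(Y_i)_i)=\min_i\lambda(X_i,Y_i)$.*

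*(ii) For any further random variable $\xi$ we have $\lambda(X,Y)\ge\lambda(X,\xi)\min_x\lambda(X,Y\mid\xi=x)$.*

*(iii) If $\Pr(Z\mid X)\ge c>0$ always, then $\lambda(X,Y)\ge c\,\lambda(X,Y\mid Z)$.*

**Proof** In (i) the transition matrix is a tensor product of matrices with eigenvalues in $[0,1]$. Part (ii) follows from $\mathbf E\,\mathrm{Var}(f\mid Y)\ge\mathbf E\,\mathrm{Var}(f\mid Y,\xi)$. For (iii), the same inequality with $\xi=1_Z$ gives
$$\mathbf E\,\mathrm{Var}(f\mid Y)\ge\lambda(X,Y\mid Z)\Pr(Z)\,\mathrm{Var}(f\mid Z),$$
and $\Pr(Z)\mathrm{Var}(f\mid Z)=\min_a\mathbf E[(f-a)^2\Pr(Z\mid X)]\ge c\,\mathrm{Var}f$. $\square$

**Proof of Corollary 4 from Theorem 1** Given $A$, the cluster colours are independent, and the Wolff process picks each cluster with probability at least $1/n$. By the Efron-Stein inequality, its Dirichlet form at $g(\sigma)$ is at least $\frac1n\mathbf E\,\mathrm{Var}(g\mid A)$.

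Given $\sigma$, the bonds are independent. So the single-bond Dirichlet form at $f(A)$ satisfies
$$\frac1m\sum_e\mathbf E\,\mathrm{Var}(f\mid A\setminus e)\ge\frac1m\sum_e\mathbf E\,\mathrm{Var}(f\mid\sigma,A\setminus e)\ge\frac1m\mathbf E\,\mathrm{Var}(f\mid\sigma).\qquad\square$$

### 3.2 Entropy

Let $\psi$ be a law for $(\sigma,A)$. Let $\nu=g\psi$ be another, whose density $g$ depends only on $A$. Define
$$H(\nu)=\mathbf E_\nu\log g,\qquad \mathcal D(\nu)=\mathbf E_\nu\log\frac{\nu(A\mid\sigma)}{\psi(A\mid\sigma)} .$$
By the chain rule, the $\sigma$-marginal of $\nu$ has relative entropy $H(\nu)-\mathcal D(\nu)$ with respect to that of $\psi$. So a step $A\to\sigma\to A'$ lowers the relative entropy of the bonds by at least $\mathcal D(\nu)$.

**Lemma 6** *Let $\Delta$ be the variation distance between $\nu$ and $\psi$, and let $\mathcal C$ be any event. Then*
$$\mathcal D(\nu)\ge\lambda(\psi)\Delta^2\qquad\text{and}\qquad\mathcal D(\nu)\ge\tfrac12\lambda(\psi)\Big(\sqrt{\nu(\mathcal C)}-\sqrt{\psi(\mathcal C)}\Big)^2 .$$

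**Proof** If $h\ge0$ has mean 1, Jensen's inequality gives $\mathbf E\,h\log h\ge-2\log\mathbf E\sqrt h\ge\mathrm{Var}\sqrt h$. Applying this conditionally on $\sigma$ gives
$$\mathcal D(\nu)\ge\mathbf E_\psi\mathrm{Var}(\sqrt g\mid\sigma)\ge\lambda(\psi)\big(1-(\mathbf E_\psi\sqrt g)^2\big).$$
The last bracket is at least $\Delta^2$, by Cauchy-Schwarz applied to $|g-1|=|\sqrt g-1|(\sqrt g+1)$. It is also at least $\frac12\mathbf E_\psi[1_{\mathcal C}(\sqrt g-1)^2]$, and the triangle inequality in $L^2(\psi)$ finishes the proof. $\square$

## 4 Graphs of Bounded Pathwidth

Let $G$ have pathwidth at most $k$. Isolated vertices play no role and we discard them. Throughout Sections 4 and 5,
$$w=k+1,\qquad\epsilon=Q^{-2w}\le\tfrac1{16}.$$

A narrow graph may carry several long clusters side by side, so there need be no decay of correlations on any bounded scale. We therefore use downward induction on the number $r$ of clusters that typically cross a piece of the graph. We cut such a piece into slabs, each just too long to be crossed reliably by $r+1$ clusters. If the $r$ long clusters are all forced to have colour 0, distant slabs become nearly independent (Section 4.3). This forcing costs only a constant factor (Section 4.4). The induction is similar in spirit to Simon's factorization forests [17].

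### 4.1 Intervals and rank

Order the edges $e_1,\dots,e_m$ according to the first bag containing them. Let $\mathrm{first}(v)$ and $\mathrm{last}(v)$ be the least and greatest indices of edges at $v$, and put
$$S_t=\{v:\mathrm{first}(v)\le t<\mathrm{last}(v)\}.$$
Then $S_0=S_m=\emptyset$. For $t\geq 1$ the set $S_t$ lies in the first bag containing $e_t$, so $|S_t|\le w$.

An *interval* is a set $I=(s,t]=\{e_{s+1},\dots,e_t\}$ with $s<t$. Put
$$\partial I=S_s\cup S_t,\qquad V(I)=\{v:\mathrm{first}(v)\le t,\ \mathrm{last}(v)>s\},\qquad A_I=A\cap I .$$
The vertex sets of adjacent intervals $(s,t]$ and $(t,u]$ meet exactly in $S_t$.

Let $\pi_I$ be the joint model on $(V(I),I)$ conditioned on $\sigma=0$ on $\partial I$. Let $\phi_I$ be its bond marginal and let $\lambda(I)=\lambda(\pi_I)$. Since $\pi_E=\pi$, Theorem 1 is a special case of the following.

**Theorem 7** *Every interval $I$ has $\lambda(I)\ge Q^{-500k^2}$.*

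A *crossing* of $I=(s,t]$ is a component of $(V(I),A_I)$ which meets both $S_s$ and $S_t$. The *rank* $\rho(I)\le w$ is the number of crossings.

Suppose that $I\subseteq I'=(s',t']$. Then every crossing of $I'$ contains a crossing of $I$. To see this, follow a path of bonds in $I'$ from $S_{s'}$ to $S_{t'}$. Take its first vertex $v$ with $\mathrm{last}(v)>t$, and then its last vertex $u$, not after $v$, with $\mathrm{first}(u)\le s$. The subpath from $u$ to $v$ lies in $I$ and joins $S_s$ to $S_t$. Consequently
$$\rho(I')\le\rho(I),\quad\text{and if equality holds, every crossing of $I$ lies in a crossing of $I'$.}\tag{1}$$

We call $I$ *$r$-tight* if $\phi_I(\rho(I)<r)\le\epsilon^4$.

A *row* is an interval $I$ divided into consecutive intervals $B_1,\dots,B_N$, called *slabs*, together with a family of *good* subsets of each slab such that
$$\phi_{B_j}(A_j\text{ is good})\ge\epsilon^4,\qquad\text{where }A_j=A\cap B_j .$$
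Let $T_{j-1}$ and $T_j$ be the sets $S_t$ at the two ends of $B_j$. We say that slab $j$ *complies* if either $A_j$ is not good or all crossings of $B_j$ have colour 0.

Let $\psi$ be $\pi_I$ conditioned on all slabs complying. The measures $\pi_{i,j}$, $\phi_{i,j}$, $\psi_{i,j}$ and the rank $\rho(i,j)$ refer to the shorter row $B_{i+1},\dots,B_j$. Note that $\psi_{j-1,j}=\pi_{B_j}$.

We use three properties. The first two hold for both $\pi_I$ and $\psi$.

**(P1)** Given $A$, the clusters are coloured independently, and each is either uniform or forced to have colour 0. So if $Z$ is the event that $\sigma=0$ on a specified set of at most $2w$ vertices, then $\Pr(Z\mid A)\ge\epsilon$. By Bayes' rule, for events $\mathcal A,\mathcal B$ determined by $A$,
$$\epsilon\Pr(\mathcal A\mid\mathcal B)\le\Pr(\mathcal A\mid\mathcal B,Z)\le\epsilon^{-1}\Pr(\mathcal A\mid\mathcal B).\tag{2}$$

**(P2)** Given that $\sigma=0$ on $T_j$, the colours and bonds on the two sides of $T_j$ are independent. Their laws are $\pi_{0,j}$ and $\pi_{j,N}$, or $\psi_{0,j}$ and $\psi_{j,N}$, as appropriate. This holds because the weight of $(\sigma,A)$ is a product of one factor for each slab.

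**(P3)** Under $\psi$, given that $A_j$ equals a specified good set, $(\sigma,A)$ splits into two independent parts, one containing the slabs before $j$ and the other the slabs after $j$. Indeed the crossings of $B_j$ have the fixed colour 0. Assign each other component of $(V(B_j),A_j)$ to the left part if it meets $T_{j-1}$, and to the right part otherwise. The weight then factorizes.

### 4.2 The induction

Theorem 7 rests on two lemmas, which we prove in Sections 4.3 and 4.4.

**Lemma 8** *For every row, $\lambda(\psi)\ge\epsilon^{38}\min_j\lambda(B_j)$.*

**Lemma 9** *Let an $r$-tight interval $I$ be made into a row in which, for each $j<N$, every good subset of $B_j$ has rank at most $r$. Then $\lambda(I)\ge\epsilon^2\min_{1\le j\le N}\lambda(\psi_{0,j})$.*

**Proof of Theorem 7** If $I$ is a single edge, let $Z$ be the event that its ends have the same colour. Then $\Pr(Z\mid A)\ge1/Q$, and given $Z$ the bond is independent of $\sigma$. So $\lambda(I)\ge1/Q\ge\epsilon$ by Lemma 5(iii).

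Put $c_{w+1}=\epsilon$ and $c_r=\epsilon^{41}c_{r+1}$. We show by downward induction that every $r$-tight interval has $\lambda(I)\ge c_r$. No interval is $(w+1)$-tight, which starts the induction.

Let $I$ be $r$-tight, with $r\le w$. Cut it into slabs from left to right, ending each slab as soon as it fails to be $(r+1)$-tight or reaches the end of $I$. With its last edge removed, a slab is empty or $(r+1)$-tight. Conditioning on $\sigma=0$ on the set $S_t$ just before that edge, and using Lemma 5(i) and (iii), we get $\lambda(B_j)\ge\epsilon c_{r+1}$.

For $j<N$ declare the subsets of $B_j$ of rank at most $r$ to be good. They have probability more than $\epsilon^4$, because $B_j$ is not $(r+1)$-tight. Declare every subset of $B_N$ good. Lemmas 8 and 9 now give
$$\lambda(I)\ge\epsilon^2\cdot\epsilon^{38}\cdot\epsilon c_{r+1}=c_r .$$

Every interval is 0-tight, and $c_0=Q^{-2w(41w+42)}\ge Q^{-496k^2}$. $\square$

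### 4.3 Rows in which every slab complies

Put $\gamma=\min_j\lambda(B_j)$. We first treat short rows, using the left-to-right canonical paths of [11] with slabs in place of edges.

**Lemma 10** $\lambda(\psi)\ge\epsilon^3\gamma/N^2$.

**Proof** Let $A,A'$ be independent samples of the bonds, and put $A^{(j)}=(A'_1,\dots,A'_j,A_{j+1},\dots,A_N)$. Then
$$2\,\mathrm{Var}f\le N\sum_{j=1}^N\mathbf E\big(f(A^{(j-1)})-f(A^{(j)})\big)^2 .$$
Let $Z_j$ be the event that $\sigma=0$ on $\partial B_j$. In the $j$th term, replace the laws of $A$ and $A'$ by their laws given $Z_j$. By (2) this costs a factor of at most $\epsilon^{-2}$. Given $Z_j$, property (P2) makes the left part, slab $j$ and the right part independent, and slab $j$ has law $\pi_{B_j}$. The $j$th term is therefore at most
$$\frac2{\epsilon^{2}}\mathbf E\big[\mathrm{Var}(f\mid A\setminus B_j,Z_j)\,\big|\,Z_j\big]
\le\frac2{\epsilon^{2}\gamma}\mathbf E\big[\mathrm{Var}(f\mid\sigma,A\setminus B_j)\,\big|\,Z_j\big]
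\le\frac2{\epsilon^{3}\gamma}\mathbf E\,\mathrm{Var}(f\mid\sigma).$$
Summing over $j$ proves the lemma. $\square$

**Proof of Lemma 8** Extend the row by empty slabs for $j\le0$ and $j>N$, and regard these as good. Let
$$\delta=\epsilon^5,\qquad L=\epsilon^{-11}\ge16/\delta^2 .$$
Choose a residue $U$ modulo $L$ uniformly and independently of $(\sigma,A)$, and *mark* the slabs with $j\equiv U$. The $L-1$ slabs between two consecutive marked slabs form a *window*. A window is *active* if the marked slab on its left is good. This one-sided constraint resembles that of the East model [1].

Let $\xi$ record $U$ and the bonds of all slabs outside the active windows. The marked slabs determine which windows are active. Hence the law given $\xi$ is simply $\psi$ conditioned on the recorded bonds. We bound the two factors in Lemma 5(ii).

*The gap given $\xi$.* Apply (P3) at every good marked slab. The system splits into independent parts, each containing one active window. In one such part, condition on $\sigma=0$ on the boundary of its window. By (P2) the window becomes independent of the rest, with the law $\psi_{i,j}$ of a row of fewer than $L$ slabs. So (P1), Lemma 5(i), (iii) and Lemma 10 give
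$$\lambda(A,\sigma\mid\xi=x)\ge\epsilon^4\gamma/L^2\qquad\text{for all }x.\tag{3}$$

*The chain $A\to\xi\to A'$.* This chain chooses $U$ and resamples the active windows. For two bond sets $X,Y$ define their *front*
$$F(X,Y)=\sup\{j:\ X_i=Y_i\text{ for all }i\le j,\text{ and }X_j\text{ is good}\}.$$
It is infinite exactly when $X=Y$. Put $\theta=1-\delta^2/5$. For $X\ne Y$ we couple one step so that the new front $F'$ satisfies
$$\mathbf E\,\theta^{F'}\le\Big(1-\frac1{2L}\Big)\theta^{F}.\tag{4}$$

Use the same $U$ in both copies. Let $u$ be the marked index with $u\le F<u+L$, and put $i=u+L-F$. Then $i$ is uniform on $\{1,\dots,L\}$, and $X_u=Y_u$.

*Case 1: $X_u$ is not good.* Then slab $F$ lies in an inactive window and keeps its good value. The recorded bonds to its left agree in the two copies. By (P3) the new bonds to its left have the same law in both, and we take them equal. Thus $F'\ge F$.

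*Case 2: $X_u$ is good.* By (P3) we may take the new bonds to the left of $u$ equal. Now expose the new values of slabs $u+L-1,u+L-2,\dots,u+1$, in that order.

By (P1) and (P2), the law of $A_j$ given any information about the other slabs' bonds is at least $\epsilon\phi_{B_j}$ pointwise. So at each exposure we can couple the two conditional laws to produce the same good value with probability at least $\delta$. When this first happens, at slab $j$ say, (P3) shows that the slabs between $u$ and $j$ have the same conditional law in both copies. We take them equal, and then $F'\ge j$. If it never happens, we still have $F'\ge u$.

Hence $F'-F$ stochastically dominates $i-R$, where $R$ is geometric on $\{1,2,\dots\}$ with success probability $\delta$. We have
$$\mathbf E\,\theta^{-R}=\frac{\delta}{\theta-1+\delta}=\frac1{1-\delta/5}\le1+\frac\delta4 .$$
Since $R$ is memoryless, $\mathbf E\,\theta^{i-R}\le1+(1-\delta)^i\delta/4$.

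In both cases, then, $\mathbf E(\theta^{F'-F}\mid i)\le1+(1-\delta)^i\delta/4$. When $i=L$ we have $u=F$, so Case 2 applies and gives the better bound $\theta^L(1+\delta/4)\le\frac54e^{-16/5}<\frac14$. Averaging over $i$,
$$\mathbf E\,\theta^{F'-F}\le\frac1L\Big(L-1+\frac14+\frac14\Big),$$
which is (4).

We finish with the eigenfunction argument of Chen [7]. Let $g$ be a nonconstant eigenfunction of the chain with eigenvalue $\zeta$, and put $K=\max_{X\ne Y}|g(X)-g(Y)|\theta^{-F(X,Y)}$. Then (4) gives $\zeta K\le(1-1/(2L))K$. So $\lambda(A,\xi)\ge1/(2L)$. With (3), this yields $\lambda(\psi)\ge\epsilon^4\gamma/(2L^3)\ge\epsilon^{38}\gamma$. $\square$

### 4.4 Removing the conditioning

**Proof of Lemma 9** We work under $\pi_I$. First observe that
$$\text{if }\rho(i,j)\ge r\text{ and }\sigma=0\text{ on }T_i,\text{ then slabs }i+1,\dots,j\text{ comply.}\tag{5}$$
Indeed a good slab among these, other than $B_N$, has rank at most $r$, so by (1) all its crossings are joined to $T_i$. Slab $N$ always complies, because its crossings meet $T_N$.

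*Breaks.* Put $j_0=N$. Let $j_{d+1}$ be the largest $i$ with $0\le i<j_d$ and $\rho(i,j_d)<r$, if there is one. This defines $j_0>j_1>\dots>j_D$, and we call $D=D(A)$ the number of *breaks*. By (1), $j_{d+1}$ exists if and only if $j_d>0$ and $\rho(0,j_d)<r$.

The event $j_d=j$ is determined by $A_{j+1},\dots,A_N$. On this event $D=d+D_j$, where $D_j$ is the number of breaks of the row $B_1,\dots,B_j$ and $D_0=0$.

By (P2), (2), (1) and tightness, for every $j\ge1$,
$$\phi_{0,j}(\rho(0,j)<r)\le\epsilon^{-1}\phi_I(\rho(0,j)<r)\le\epsilon^3 .\tag{6}$$
Consider the breaks of $B_1,\dots,B_j$ under $\phi_{0,j}$. Given that the latest index found is $i>0$, and given all bonds after slab $i$, the probability of a further break is at most $\epsilon^{-1}\phi_{0,i}(\rho(0,i)<r)\le\epsilon^2$, again by (P2) and (2). Hence $\phi_{0,j}(D_j\ge d)\le\epsilon^{2d}$.

By (5) and (6), $\psi_{0,j}$ is $\pi_{0,j}$ conditioned on an event of probability at least $\frac12$. Therefore
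$$\mathbf E_{\psi_{0,j}}2^{D_j}=1+\sum_{d\ge1}2^{d-1}\psi_{0,j}(D_j\ge d)\le1+\sum_{d\ge1}(2\epsilon^2)^d\le1+\frac\epsilon7 .\tag{7}$$

*The gap given $\xi$.* Call an index $j$ *clean* if $\sigma=0$ on $T_j$ and slabs $1,\dots,j$ comply. The index 0 is always clean. Let $J$ be the largest clean member of $\{0,j_0,\dots,j_D\}$, and now let
$$\xi=(J,A_{J+1},\dots,A_N).$$
The event $J=j$ is the intersection of the event that $j$ is clean with an event determined by the colours and bonds of the slabs after $j$. So by (P2), given $\xi$ with $J=j\geq 1$, the first $j$ slabs have law $\psi_{0,j}$ and are independent of the remaining colours. If $J=0$ then $\xi$ determines $A$. Thus
$$\lambda(A,\sigma\mid\xi=x)\ge\min_j\lambda(\psi_{0,j})\qquad\text{for all }x .$$
By Lemma 5(ii) it remains to prove that $\lambda(A,\xi)\ge\epsilon/3$, since $\epsilon/3\ge\epsilon^2$.

*The chain $A\to\xi\to A'$.* This chain colours the clusters, finds $J$, and replaces the first $J$ slabs by a fresh sample from $\psi_{0,J}$. Write its transition matrix as $P_1+P_2$, where $P_1$ is the contribution of $J=N$. Both matrices have nonnegative entries and are self-adjoint in $L^2(\phi_I)$, and $P_1$ has rank one.

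If $D(A)=0$, then $J=N$ by (5), so the row of $P_2$ indexed by $A$ vanishes.

Suppose that $D=D(A)\ge1$, and put $i=j_D$ and $j=j_{D-1}$. Either $i=0$ or $\rho(0,i)\ge r$. Likewise, either $i+1=j$ or $\rho(i+1,j)\ge r$. With probability at least $\epsilon$ given $A$, we have $\sigma=0$ on $T_{i+1}\cup T_j$. In that event slab $i+1$ complies, because its crossings meet $T_{i+1}$, and the other slabs up to $j$ comply by (5). So $J\ge j_{D-1}$ with probability at least $\epsilon$.

If $J=j_d$, then $A'$ has $d$ breaks plus those of the fresh sample. If $J=0$, then $A'=A$. So (7) gives
$$\mathbf E\big(2^{D(A')}\mid A\big)\le\Big(1-\frac\epsilon2\Big)\Big(1+\frac\epsilon7\Big)2^{D(A)}\le\Big(1-\frac\epsilon3\Big)2^{D(A)} .$$
The positive function $W=2^D$ therefore satisfies $P_2W\le(1-\epsilon/3)W$ everywhere, and $P_2$ has spectral radius at most $1-\epsilon/3$. Since $P_1$ has rank one, interlacing shows that the second eigenvalue of $P_1+P_2$ is at most $1-\epsilon/3$. $\square$

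This completes the proof of Theorems 7 and 1.

## 5 Mixing from an Arbitrary Start

We keep the notation of Section 4.1 and put
$$\lambda_0=Q^{-500k^2},\qquad M=6\log(1/\epsilon),\qquad \Theta=8M\lambda_0^{-1}\epsilon^{-2}\big(\lceil\log_2m\rceil+1\big).$$
Let $\nu=g(A)\pi$ be as in Section 3.2, with $\psi=\pi$. Theorem 2 follows from the next lemma, which we prove in Section 5.1.

**Lemma 11** $H(\nu)\le M+\Theta\,\mathcal D(\nu)$.

**Proof of Theorem 2** We first dispose of very large couplings. Let $b_t$ be the probability that a given edge $e$ is bichromatic at time $t$. To be bichromatic at time $t+1$, it must be omitted in (SW1) and its ends must receive different colours in (SW2). So $b_{t+1}\le(1-1/Q)(b_t+e^{-\beta_e})$, whence
$$b_t\le(1-1/Q)^t+Qe^{-\beta_e}.$$
After $\lceil Q\log(20m)\rceil$ steps, with probability at least $9/10$, all edges with $\beta_e>\log(20Qm)$ are monochromatic. Any such colouring has
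$$\log(1/\mu(\sigma))\le H_0=n\log Q+m\log(20Qm).$$

Restart the process from such a colouring. The first bond set chosen has relative entropy at most $H_0$ with respect to $\phi$. By Lemma 11 and Section 3.2, the relative entropies $H,H'$ of successive bond sets satisfy
$$H'-M\le(1-1/\Theta)(H-M).$$
So $H\le M+1$ after $\lceil\Theta\log H_0\rceil$ more steps.

By Lemma 6, each step at which the variation distance exceeds $1/10$ lowers $H$ by at least $\lambda_0/100$. There are therefore at most $100(M+1)/\lambda_0$ further such steps. Allowing for failure of the first stage, the next colouring is within $1/5<e^{-1}$ of $\mu$. The total number of steps is $Q^{O(k^2)}(\log n)^2$. $\square$

### 5.1 Entropy loss on intervals

The idea is that entropy losses on disjoint intervals add up. Theorem 7 guarantees a fixed loss on each interval where $\nu$ differs markedly from $\pi$.

**Proof of Lemma 11** For $I=(s,t]$ let $A_{\le s}=A\cap\{e_1,\dots,e_s\}$, and define
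$$\Lambda(I)=\log\frac{\nu(A_I\mid A_{\le s})}{\pi(A_I\mid A_{\le s})},\qquad
\mathcal D_I=\mathbf E_\nu\log\frac{\nu(A_I\mid\sigma,A_{\le s})}{\pi(A_I\mid\sigma)}\ge0 .$$
Both are additive over adjacent intervals. For $\mathcal D_I$ this uses the fact that $\pi(A\mid\sigma)$ is a product measure. Also $\mathbf E_\nu\Lambda(E)=H(\nu)$ and $\mathcal D_E=\mathcal D(\nu)$.

Call $I$ *heavy* if $\Lambda(I)>M$. We claim that
$$\mathcal D_I\ge\tfrac18\lambda_0\epsilon^2\,\nu(I\text{ is heavy}),\tag{8}$$
and that, when $I$ is a single edge,
$$\mathcal D_I\ge\tfrac12\epsilon^2\,\mathbf E_\nu\big[\Lambda(I)1_{I\text{ is heavy}}\big].\tag{9}$$
Since $\nu(\sigma\mid A)=\pi(\sigma\mid A)$, property (P1) and inequality (2) hold for $\nu$ as well as for $\pi$.

*Proof of (8).* The law $\pi(A_I\mid\sigma)$ depends only on the restriction $\sigma_I$ of $\sigma$ to $V(I)$. By convexity of relative entropy, replacing $\sigma$ by $\sigma_I$ in $\mathcal D_I$ does not increase it. The result is an average of nonnegative terms indexed by $(\sigma_I,A_{\le s})$. We keep only those in the event $Z$ that $\sigma=0$ on $\partial I$.

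Fix $A_{\le s}=x$, and let $\nu^x$ be the law of $(\sigma_I,A_I)$ under $\nu$ given $x$ and $Z$. Given $A$ and $Z$, the colouring $\sigma_I$ has law $\pi_I(\cdot\mid A_I)$. So the density of $\nu^x$ with respect to $\pi_I$ depends only on the bonds. As $\nu(Z\mid x)\ge\epsilon$, we obtain
$$\mathcal D_I\ge\epsilon\sum_x\nu(x)\,\mathcal D(\nu^x),$$
where $\mathcal D(\nu^x)$ is taken relative to $\pi_I$.

Let $\mathcal C$ be the set of values of $A_I$ which make $I$ heavy given $x$, and let $y=\nu(\mathcal C\mid x)$. Then $\pi(\mathcal C\mid x)\le\epsilon^6y$. By (2) and (P2),
$$\nu^x(\mathcal C)\ge\epsilon y,\qquad\pi_I(\mathcal C)=\pi(\mathcal C\mid x,Z)\le\epsilon^5y\le\epsilon y/4 .$$
Lemma 6 and Theorem 7 give $\mathcal D(\nu^x)\ge\lambda_0\epsilon y/8$, which proves (8).

*Proof of (9).* Argue in the same way, retaining only the colours of the two ends of the edge and letting $Z$ be the event that both are 0. Then $\mathcal D_I$ is at least $\epsilon$ times the average over $x$ of
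$$\sum_{A_I}\pi(A_I\mid x,Z)\,(h\log h-h+1),\qquad h=\frac{\nu(A_I\mid x,Z)}{\pi(A_I\mid x,Z)} .$$
Every term is nonnegative. By (2) we have $h\ge\epsilon^2e^{\Lambda(I)}$, so at a heavy value
$$\log h-1\ge\Lambda(I)-M/2\ge\Lambda(I)/2 .$$
The corresponding term is at least $\nu(A_I\mid x,Z)\Lambda(I)/2\ge\epsilon\,\nu(A_I\mid x)\Lambda(I)/2$. This proves (9).

Now bisect $E$ repeatedly, obtaining a binary tree of intervals of depth $\lceil\log_2m\rceil$ whose leaves are single edges. For a fixed $A$, descend from the root, stopping at any interval which is a leaf or is not heavy. The stopping intervals partition $E$. They number one more than the intervals that were split, all of which are heavy. By additivity,
$$\Lambda(E)\le M\big(1+|\{\text{heavy non-leaves}\}|\big)+\sum_{\text{heavy leaves }I}\Lambda(I).$$
Take expectations and apply (8) and (9). The intervals at any one depth are disjoint, as are the leaves, so in each of these families the $\mathcal D_I$ sum to at most $\mathcal D(\nu)$. Hence
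$$H(\nu)\le M+\big(8M\lambda_0^{-1}\epsilon^{-2}\lceil\log_2m\rceil+2\epsilon^{-2}\big)\mathcal D(\nu)\le M+\Theta\,\mathcal D(\nu).\qquad\square$$

## 6 Graphs of Large Pathwidth

An *apex-forest* is a graph which becomes a forest when one suitable vertex is deleted. We use the following theorem, which was conjectured by Seymour.

**Theorem 12 (Dang and Thomas [9]; Huynh, Joret, Micek and Wood [14])** *For every apex-forest $H_1$ and outerplanar graph $H_2$ there is an integer $p$ such that every 2-connected graph of pathwidth at least $p$ has $H_1$ or $H_2$ as a minor.*

The process can be slow on graphs of both kinds.

**Lemma 13** *Let $Q\ge89$ and $\kappa=\frac{4(Q+3)}{5(Q+15)}$, so that $2\kappa^2>1$. For every $h\ge1$ there are an apex-forest $\Gamma_h$ and an outerplanar graph $\Gamma_h^*$, with positive couplings, on each of which the Swendsen-Wang process has spectral gap at most $Q(2\kappa^2)^{-h}$.*

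**Proof of Theorem 3** Assume (b), with any $Q\ge2$. The edges of $G$ are partitioned into blocks, namely the bridges and the maximal 2-connected subgraphs. Regard the colours as elements of $\mathbb Z_Q$. Let $Y_i$ be the colouring of the $i$th block up to addition of a constant, and let $X_i$ be its bond set.

A colouring of $G$ corresponds bijectively to the family $(Y_i)$ together with one colour for each component of $G$. In these coordinates $\pi$ is a product measure. By Lemma 5(i), the gap of $G$ is the least gap of a block. Theorem 1 now gives (a).

For the converse, suppose that $H$ is a minor of $G$ and that couplings are given on $H$. Put the same couplings on the edges of $G$ which represent $H$. Let $p_e\to1$ on a spanning tree of each branch set, and let $p_e\to0$ on all other edges.

Let $f$ be a function of the bonds of $H$. Both $\mathrm{Var}f$ and $\mathbf E\,\mathrm{Var}(f\mid\sigma)$ are continuous in $(p_e)\in[0,1]^E$, and in the limit they take their values for $H$. So the infimum of the gap of $G$ over positive couplings is at most the gap of $H$.

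If (b) fails, Theorem 12 shows that for every $h$ some member of $\mathcal G$ has $\Gamma_h$ or $\Gamma_h^*$ as a minor. By Lemma 13, (a) fails. $\square$

### 6.1 Two slow families

We use a count of bonds as the test function, following Li and Sokal [15]. Its variance is large because $2\kappa^2>1$ is the Kesten-Stigum condition, whose connection with slow Glauber dynamics on trees goes back to Berger, Kenyon, Mossel and Peres [2]. The choice of coupling at the leaves matters, since with equal couplings the process on the wired tree is fast at every fixed temperature [5].

**Proof of Lemma 13** Let $\Gamma_h$ be the complete binary tree of height $h$, with a further vertex $z$ joined to its $2^h$ leaves. Put $e^{\beta_e}=16$ on the edges at $z$, and $e^{\beta_e}=y=(Q+19)/4$ on the tree edges. Let $f$ be the number of bonds at $z$. The bonds are independent given $\sigma$, so
$$\mathbf E\,\mathrm{Var}(f\mid\sigma)\le2^h .\tag{10}$$

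To estimate $\mathrm{Var}f$ we may condition on $\sigma_z=0$, which does not change the law of $A$. For each tree vertex $v$, consider the total weight of the colourings of the subtree rooted at $v$, including its edges to $z$. We claim that this weight is 16 times as large when $\sigma_v=0$ as when $\sigma_v$ is any other given colour. This is clear at a leaf. It passes to the parent, because each of the two children contributes a factor
$$\frac{16y+Q-1}{16+y+Q-2}=4 .$$

It follows that the root has colour 0 with probability $\alpha=16/(Q+15)$. Given the colours of its ancestors, a child has colour 0 with probability $\frac{4Q+76}{5Q+75}$ if its parent has colour 0, and with probability $\frac{64}{5Q+75}$ otherwise. These two numbers differ by $\kappa$. So the conditional expectations of $f$, given that the root does or does not have colour 0, differ by $\frac{15}{16}(2\kappa)^h$. Hence
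$$\mathrm{Var}f\ge\alpha(1-\alpha)\Big(\frac{15}{16}\Big)^2(2\kappa)^{2h}\ge\frac{(2\kappa)^{2h}}Q .\tag{11}$$
Dividing (10) by (11) gives the bound for $\Gamma_h$.

The graph $\Gamma_h$ is planar and 2-connected, and every face is incident with $z$. Its dual is therefore a loopless outerplanar multigraph. Give the dual edges the parameters defined by
$$\frac{p_e^*}{1-p_e^*}=\frac{Q(1-p_e)}{p_e}.$$
By planar duality for the random cluster model [12, Section 6.1], the duals of the edges outside $A$ have the random cluster law with these parameters.

So the number of bonds among the $2^h$ edges dual to those at $z$ has the same variance as $f$. It also satisfies (10) in the dual model, for the same reason as before. Finally, merge parallel edges and add their couplings, which leaves the process on colourings unchanged. The resulting graph is $\Gamma_h^*$. $\square$

The graph $\Gamma_h$ has $2^{h+1}$ vertices, treewidth 2 and pathwidth at most $h+1$. This justifies the remark after Theorem 3.
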